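\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tR}{\widetilde R}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\tgam}{\tilde\gamma}
\newcommand{\gam}{\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Linear Convergence for Mixed Effects Feature Selection]{Almost Sure Linear Convergence of Relaxation Methods for Feature Selection in Mixed Effects Models}
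\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feature selection in linear mixed-effects (LME) models leads to a nonconvex and nonsmooth likelihood problem. Aravkin, Burke, Sholokhov and Zheng relax this problem and show that proximal gradient descent on the relaxation has stationary limit points and residuals of order $k^{-1/2}$. Their theorem requires a convex regularizer, a large coupling parameter, a fixed barrier parameter and exact inner solves. Under mild conditions on the design, we prove that for almost all data the whole sequence converges linearly from every starting point. The coupling parameter is arbitrary, and the regularizer need not be convex, continuous or semialgebraic. We then obtain linear convergence for their single-loop interior point method, MSR3-fast, after shortening its step and safeguarding its barrier update. This method solves one linear system per iteration, uses no line search and drives the barrier parameter to zero. The result covers the LASSO, SCAD and $\ell_0$ regularizers.
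\end{abstract}

\maketitle

\section{Introduction}

Linear mixed-effects (LME) models describe grouped observations by fixed effects, which all groups share, and random effects, which vary between groups. Selecting features of both kinds means minimizing the sum of a nonconvex negative log-likelihood and a sparsity regularizer, subject to nonnegativity of the variances. The MSR3 methods of \cite{ABSZ,Practice}, which build on \cite{SR3}, attach the regularizer to a copy of the parameters. The copy is tied to the original by a quadratic term with weight $\eta$, and the constraint is replaced by a logarithmic barrier with weight $\mu$.

The main convergence result for this approach is due to Aravkin, Burke, Sholokhov and Zheng \cite[Theorem 15]{ABSZ}. It concerns proximal gradient descent (PGD) with $\mu>0$ fixed, $\eta$ above a weak convexity constant $\bar\eta$, and a convex $1$-coercive regularizer. Unless the variances exceed a prescribed cap, the best residual among $k$ iterates is $O(k^{-1/2})$ and all limit points are stationary. This leaves a wide gap between theory and computation. The most accurate regularizers in \cite[Section 8]{ABSZ}, SCAD and $\ell_0$, are neither convex nor coercive. The recommended values of $\eta$ lie in $[1,10]$, while $\bar\eta$ is typically of order $10^6$ in those experiments. By far the fastest method, MSR3-fast, interleaves Newton steps, proximal steps and reductions of $\mu$, and the theorem does not apply to it.

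We improve the theorem in two stages. Theorem \ref{thm:pgd} removes the cap, the convexity and the lower bound on $\eta$, and relaxes the coercivity. For almost all data it gives linear convergence of the whole sequence. This holds for almost every response vector when the design is fixed and regular, and, for regularizers such as the LASSO, for almost every design and response with any number of features. Theorem \ref{thm:fast} also removes the inner solves and the fixed barrier. It gives global convergence of MSR3-fast for all data, and linear convergence for almost all data, once two lines of that algorithm are changed. The main change replaces the step fraction $0.99$ by any number below $2/3$ in a two-sided ratio test.

Several general results come close. PGD converges to a single point when the objective has the Kurdyka--\L ojasiewicz property and the iterates have a cluster point \cite{ABS,JKM}. The rate depends on an exponent that has been computed for least squares and logistic losses \cite{LP}, but not, to our knowledge, for the LME likelihood. Critical points are known to be well behaved after a generic \emph{linear perturbation} of a semialgebraic \cite{DIL} or lower-$C^2$ \cite{DL} function. Here nothing is perturbed: the response enters the gradient through a quadratic map with singularities, and these have to be controlled. For variance component models, convergence of MM algorithms is studied in \cite{ZHZL}, and convergence of objective values and active sets for an $\ell_0$ coordinate descent method in \cite{TWW}. Among nonconvex interior point methods, that of \cite{DT} allows nonsmooth terms but has an inner loop, and that of \cite{CKRW} avoids a line search but prescribes the barrier sequence in advance. We know of no earlier convergence proof for MSR3-fast.

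Some of our tools are borrowed. Combining Minty's parametrization with null set arguments for Lipschitz maps goes back to Mignot (see \cite[Theorem 9.65]{RW} and \cite{DL}). The passage from an error bound to a linear rate follows Luo and Tseng \cite{LT}, and the normal map is Robinson's \cite{Rob}. Our safeguard on $\mu$ is modeled on infeasible interior point methods \cite{KMM}. The fraction $2/3$ also occurs, through a different argument, in affine scaling for linear programming \cite{TM}.

Section \ref{sec:model} describes the relaxation and gives the threshold on $\mu$ that replaces coercivity. Section \ref{sec:generic} shows that stationary points are almost surely nondegenerate. Section \ref{sec:pgd} treats PGD and shows by example that the exceptional null set cannot be dropped. Section \ref{sec:fast} treats MSR3-fast. Two auxiliary lemmas are proved in the appendices.

\section{The Model and Its Relaxation}\label{sec:model}

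There are $m$ independent groups of sizes $n_i$, with $n=\sum_in_i$. Group $i$ has designs $X_i\in\R^{n_i\times p}$ and $Z_i\in\R^{n_i\times q}$, a known positive definite matrix $\Lambda_i$, and a response
\[
Y_i\sim\mathcal N\big(X_i\beta,\ \Lambda_i+Z_i\Diag(\gam)Z_i^\top\big).
\]
Stack the blocks into $X$, $Z$ and $Y$, and let $z_{ij}$ be column $j$ of $Z_i$. Define the block diagonal matrices
\[
\Lambda:=\Diag(\Lambda_1,\dots,\Lambda_m),\quad
V_j:=\Diag(z_{1j}z_{1j}^\top,\dots,z_{mj}z_{mj}^\top),\quad
\Omega(\gam):=\Lambda+\sum_{j=1}^q\gam_jV_j .
\]
Put $d:=p+q$, $\CC:=\R^p\times\R^q_+$, and $Ev:=(0,v)\in\R^d$ for $v\in\R^q$. The negative log-likelihood at $x=(\beta,\gam)\in\CC$ is
\[
\LL(x):=\tfrac12(Y-X\beta)^\top\Omega(\gam)^{-1}(Y-X\beta)+\ell(x),\qquad
\ell(x):=\tfrac12\ln\det\Omega(\gam).
\]
It is smooth in $x$ and the data wherever $\Omega(\gam)\succ0$. The term $\ell$ is concave and bounded below on $\CC$. With $\xi:=\Omega(\gam)^{-1}(Y-X\beta)$ we have
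\begin{equation}\label{eq:grad}
\nabla\LL(x)=\nabla\ell(x)-\pi(\xi),\qquad
\pi(\xi):=\big(X^\top\xi,\ \tfrac12\xi^\top V_1\xi,\dots,\tfrac12\xi^\top V_q\xi\big).
\end{equation}
The Jacobian of $\pi$ is $J(\xi)^\top$, where $J(\xi):=[X,\ V_1\xi,\dots,V_q\xi]\in\R^{n\times d}$.

Throughout, $\eta>0$ is arbitrary, the regularizer $R:\R^d\to[0,\infty]$ is lower semicontinuous (lsc), and $\tR:=R+\delta_\CC$ is proper, where $\delta_\CC$ is the indicator function of $\CC$. For $\mu\ge0$, $x\in\CC$ and $w=(\tbeta,\tgam)$, the relaxed objective is
\[
F_\mu(x,w):=\LL(x)-\mu\sum_{j=1}^q\ln\gam_j+\frac\eta2\norm{x-w}^2+\tR(w),
\]
with no barrier term when $\mu=0$. Up to a constant, $\min_xF_\mu(x,w)$ is the function $\Phi_{\eta,\mu}=u_{\eta,\mu}+\tR$ of \cite{ABSZ}. The gradient $\nabla_xF_\mu$ does not involve $\tR$, so it is defined for every $w$.

For $t>0$ let $\prox_{t\tR}(y)$ be the nonempty set of minimizers of $\tR+\frac1{2t}\norm{\cdot-y}^2$. Let $\GG_t$ be the set of pairs $(w,g)$ with $w\in\prox_{t\tR}(w+tg)$, that is,
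\begin{equation}\label{eq:proxineq}
\tR(w')\ge\tR(w)+\ip{g}{w'-w}-\tfrac1{2t}\norm{w'-w}^2\qquad\forall\,w'\in\R^d .
\end{equation}
The set $\GG_t$ is closed because $\tR$ is lsc, and it grows as $t$ decreases. We call $(x,w)$ \emph{stationary} for $F_\mu$ if $x\in\CC$, $(w,\eta(x-w))\in\GG_t$ for some $t>0$, and
\[
\begin{cases}
\gam>0\ \text{ and }\ \nabla_xF_\mu(x,w)=0,&\text{if }\mu>0,\\
\nabla_xF_0(x,w)=Ev\ \text{ for some }v\ge0\text{ with }v^\top\gam=0,&\text{if }\mu=0.
\end{cases}
\]
For $\eta>\bar\eta$ and convex $R$, this is stationarity of $w$ for $\Phi_{\eta,\mu}$ in the sense of \cite{ABSZ}.

The barrier rewards large variances, and a bounded regularizer does nothing to oppose it. The log-determinant does, up to the threshold
\[
\mu_*:=\min_{\emptyset\ne S\subset\{1,\dots,q\}}\frac{1}{2|S|}\rank\sum_{j\in S}V_j ,
\]
which is positive when no column of $Z$ vanishes. This leads to our first assumption.
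\begin{enumerate}
\item[(A$_\mu$)] Either $R$ is $1$-coercive, i.e., $\liminf_{\norm w\to\infty}R(w)/\norm w>0$, or $\mu<\mu_*$ and $w\mapsto\norm{X\tbeta}+\norm{\tgam}+\tR(w)$ has bounded lower level sets.
\end{enumerate}
The first alternative is the hypothesis of \cite{ABSZ}. If $X$ has full column rank, the second only asks that $\mu<\mu_*$.

\begin{lemma}[Level Compactness]\label{lem:level}
If $\mu\ge0$ and {\rm(A$_\mu$)} holds, then $F_\mu$ has compact lower level sets. If $\mu>\mu_*$ and $R$ is bounded, then $\inf F_\mu=-\infty$.
\end{lemma}

The proof is in Appendix \ref{app:level}. Below, $C$ and the constants in $O(\cdot)$ may change from line to line. They may depend on the data and on the run of an algorithm, but not on the iteration index.

\section{Nondegeneracy of the Stationary Points}\label{sec:generic}

\subsection{Regular designs}
By \eqref{eq:grad}, a change in $Y$ moves $\nabla\LL$ in every direction unless $\xi$ lies in
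\[
\Sigma:=\{\xi\in\R^n\mid\rank J(\xi)<d\}.
\]
We call the design $(X,Z)$ \emph{regular} if the algebraic set $\Sigma\cap\pi^{-1}(c)$ has dimension less than $n-d$ for every $c\in\R^d$. This condition does not involve $\Lambda$, $R$, $\eta$ or $\mu$.

\begin{lemma}[Regular Designs]\label{lem:regular}
Let $D\in\R^{n\times r}$ have row blocks $D_1,\dots,D_m$. Suppose that $X$ and $Z$ are formed from two prescribed, possibly overlapping, sets of columns of $D$ that together contain all $r$ columns.
\begin{enumerate}
\item If three of the $D_i$ have full column rank, then the design is regular.
\item If $\sum_i\min\{n_i,r\}\ge3r$, then the design is regular for almost every $D$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:regular}. In the experiments of \cite[Section 8]{ABSZ}, $X=Z$ is Gaussian, $r=20$ and $\sum_i\min\{n_i,r\}=78$. That design is therefore almost surely regular, and it has $\mu_*=1.95$.

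Our second assumption, (B), is that one of the following holds. It also fixes the meaning of the phrase \emph{almost all data}.
\begin{enumerate}
\item[(B1)] The design is fixed and regular. Almost all data means Lebesgue almost every $Y$.
\item[(B2)] Some $n_i\ge2$. In addition, $n>p$, or $R(w)=\infty$ whenever $\tbeta$ has $n$ or more nonzero entries, or $R$ is a norm of $\tbeta$ plus a function of $\tgam$. Almost all data means Lebesgue almost every $(X,Z,Y)$.
\end{enumerate}
Under (B1), a statement about almost all data holds with probability one in the LME model. Case (B2) covers the LASSO and cardinality constraints with any number of features.

\subsection{An error bound}
We use Rademacher's theorem and the area formula \cite[Chapter 3]{EG}. The latter implies that a locally Lipschitz map $\Theta$ between Euclidean spaces of equal dimension sends null sets, and the set where $\det\Theta'=0$, to null sets. A locally Lipschitz map into a space of higher dimension has null range. We also use the fact that a semialgebraic set is a finite union of smooth manifolds on each of which a given polynomial map has constant rank \cite[Theorem 3.4]{DIL}.

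\begin{theorem}[Almost Sure Error Bound]\label{thm:eb}
Assume {\rm(B)}. Let $U\subset\R^d$ be open, let $x:U\to\CC$ and $g:U\to\R^d$ be locally Lipschitz, and let $N\subset\R^d$ be null, all independent of the data. Set
\[
G(s):=\nabla\LL(x(s))+g(s).
\]
For almost all data the following holds. If $G(s^*)=0$ and $x(s^*)$ is the first component of a stationary pair for some $F_\mu$, then $s^*\notin N$ and there is a $C$ with
\begin{equation}\label{eq:eb}
\norm{s-s^*}\le C\norm{G(s)}\qquad\text{for all $s$ near $s^*$.}
\end{equation}
\end{theorem}

\begin{proof}
Enlarge $N$ so that $x$ and $g$ are differentiable on $U\setminus N$. Let $\theta$ denote the data that vary, namely $Y$ or $(X,Z,Y)$.

\emph{Step 1: zeros at which $\partial_\theta G$ is surjective.}
Near such a zero, split $\theta=(\theta_1,\theta_2)$ with $\theta_1\in\R^d$ and $\partial_{\theta_1}G$ invertible. The equation $\nabla\LL(x;\theta)+g=0$ is smooth in $(x,g,\theta)$, so locally it is equivalent to $\theta_1=\psi(x,g,\theta_2)$ with $\psi$ smooth. Thus the nearby zeros of $G$ are the pairs $(s,\theta)$ with
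\[
\theta=\Theta(s,\theta_2):=\big(\psi(x(s),g(s),\theta_2),\ \theta_2\big).
\]
The map $\Theta$ is locally Lipschitz between spaces of equal dimension. Hence, for almost every $\theta$, all preimages of $\theta$ have $s\notin N$ and $\det\Theta'\ne0$. At such a preimage, differentiating $G(s;\Theta(s,\theta_2))=0$ gives $\partial_sG=-\partial_{\theta_1}G\,\partial_s\Theta_1$, which is invertible. This yields \eqref{eq:eb}. Countably many neighborhoods cover all zeros of this type. It remains to show that the other zeros in the statement occur only for a null set of data.

\emph{Step 2: case {\rm(B1)}.}
Here $\partial_YG=-J(\xi)^\top\Omega^{-1}$, so the remaining zeros have $\xi\in\Sigma$. Write $\Sigma$ as a finite union of manifolds $M$ on which $\pi$ has constant rank. By regularity the fibers of $\pi|_M$ have dimension $e<n-d$. Near any point of $M$ we can append $e$ linear forms to $\pi$ and obtain an immersion of $M$ into $\R^{d+e}$. It has a smooth local left inverse $\Xi$, defined on an open subset of $\R^{d+e}$. Thus every nearby $\xi\in M$ equals $\Xi(\pi(\xi),y)$ for some $y\in\R^e$. Countably many such maps $\Xi$ account for all of $\Sigma$.

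At a zero of $G$, formula \eqref{eq:grad} gives $\pi(\xi)=\nabla\ell(x(s))+g(s)$, and the right side does not involve $Y$. If $\xi\in\Sigma$, it follows that
\[
Y=X\beta(s)+\Omega(\gam(s))\,\Xi\big(\nabla\ell(x(s))+g(s),\ y\big)
\]
for one of the maps $\Xi$ and some $y$. This is a locally Lipschitz function of $(s,y)$ on an open subset of $\R^{d+e}$. Since $d+e<n$, its range is null.

\emph{Step 3: case {\rm(B2)}.}
A stationary pair with $\xi=0$ has $\tbeta=\beta$ and $Y=X\tbeta$. Under the first two alternatives in (B2), $Y$ then lies in the span of fewer than $n$ columns of $X$. Under the third, apply \eqref{eq:proxineq} with $g=\eta(x-w)$ and $w'=(\lambda\tbeta,\tgam)$, and let $\lambda\uparrow1$. This gives $\tbeta=0$, so $Y=0$. These events are null, and we may assume $\xi\ne0$. We may also assume that, in some group with $n_i\ge2$, the columns of $Z_i$ are nonzero and pairwise nonparallel.

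We show that $\partial_\theta G$ is then surjective. Let $(b,c)\in\R^p\times\R^q$ be orthogonal to its range, and let a dot denote the derivative with respect to $x$ in the direction $(b,c)$. By symmetry of second derivatives, this derivative annihilates each of
\[
\nabla_Y\LL=\xi,\qquad\nabla_X\LL=-\xi\beta^\top,\qquad
\nabla_{Z_i}\LL=(\Omega_i^{-1}-\xi_i\xi_i^\top)Z_i\Diag(\gam).
\]
The first two give $\dot\xi=0$ and $b=0$. Since $\dot\xi=-\Omega^{-1}(Xb+\dot\Omega\xi)$, we get $\dot\Omega\xi=0$. The third gives
\begin{equation}\label{eq:dZ}
(\Omega_i^{-1}-\xi_i\xi_i^\top)Z_i\Diag(c)=\Omega_i^{-1}\dot\Omega_i\Omega_i^{-1}Z_i\Diag(\gam).
\end{equation}
Multiplying on the right by $Z_i^\top$ yields $\Omega_i^{-1}\dot\Omega_i=\Omega_i^{-1}\dot\Omega_i\Omega_i^{-1}(\Omega_i-\Lambda_i)$, so $\dot\Omega_i=0$. Now \eqref{eq:dZ} says that $z_{ij}$ is a multiple of $\Omega_i\xi_i$ whenever $c_j\ne0$. Hence $c$ has at most one nonzero entry, and $\sum_jc_jV_j=\dot\Omega=0$ forces $c=0$.
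\end{proof}

\section{Linear Convergence of PGD for $\Phi_{\eta,\mu}$}\label{sec:pgd}

Fix $\mu>0$. For small $\eta$ the function $F_\mu(\cdot,w)$ may be nonconvex, so we state PGD in a form that needs only a local inner solve.
\medskip

\begin{algorithm}[H]
Choose $w^0\in\dom\tR$.\\
\For{$k=0,1,\dots$}{
Find $x^k$ with $\nabla_xF_\mu(x^k,w^k)=0$ and, if $k\ge1$, $F_\mu(x^k,w^k)\le F_\mu(x^{k-1},w^k)$.\\
Choose $w^{k+1}\in\prox_{t_k\tR}\big(w^k-t_k\eta(w^k-x^k)\big)$.
}
\caption{\label{alg:pgd}PGD for the relaxed problem}
\end{algorithm}
\medskip

A global minimizer of $F_\mu(\cdot,w^k)$ exists and is always a valid $x^k$. For $\eta>\bar\eta$ it is the only choice, and $\eta(w^k-x^k)=\nabla u_{\eta,\mu}(w^k)$ by \cite[Theorem 10]{ABSZ}. We then recover the iteration of \cite{ABSZ}. Put
\[
\varphi_k:=F_\mu(x^k,w^k),\quad\delta_k:=\norm{w^{k+1}-w^k},\quad
g^{k+1}:=\eta(x^k-w^k)+\frac{w^k-w^{k+1}}{t_k},
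\]
so that $(w^{k+1},g^{k+1})\in\GG_{t_k}$. We call the stepsizes \emph{admissible} if there are $t,c_0>0$ with
\begin{equation}\label{eq:adm}
t_k\ge t\quad\text{and}\quad\varphi_{k+1}\le\varphi_k-c_0\delta_k^2\qquad\text{for all }k.
\end{equation}
Taking $w'=w^k$ in \eqref{eq:proxineq} gives $\varphi_{k+1}\le F_\mu(x^k,w^{k+1})\le\varphi_k-\frac12(t_k^{-1}-\eta)\delta_k^2$. For convex $R$ the quadratic term in \eqref{eq:proxineq} can be dropped, and $t_k^{-1}$ becomes $2t_k^{-1}$. So every constant stepsize below $1/\eta$ is admissible, as is every constant stepsize below $2/\eta$ when $R$ is convex. In these cases $c_0$ is explicit and independent of the data. The same inequality shows that the backtracking rule of \cite{ABSZ} is admissible. Its fixed stepsize rule is admissible by the usual descent lemma.

\begin{theorem}[Convergence of Algorithm \ref{alg:pgd}]\label{thm:pgd}
Let $\eta,\mu>0$. Statement {\rm(1)} holds for all data, and under {\rm(B)} statements {\rm(2)} and {\rm(3)} hold for almost all data. Whenever {\rm(A$_\mu$)} is satisfied, every run of Algorithm \ref{alg:pgd} with admissible stepsizes has these properties.
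\begin{enumerate}
\item The sequence $(x^k,w^k)$ is bounded, its limit points are stationary for $F_\mu$, and
\[
\min_{i\le k}\delta_i^2\le\frac{\varphi_0-\inf F_\mu}{c_0(k+1)}.
\]
\item There are a stationary pair $(x^*,w^*)$, $C>0$ and $\lambda\in(0,1)$ such that
\[
\norm{w^k-w^*}+\big(\varphi_k-\lim_i\varphi_i\big)\le C\lambda^k\qquad\text{for all }k.
\]
\item If $R$ is separable, then $w^k$ and $w^*$ have the same support for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma \ref{lem:level} the iterates stay in a compact set on which $\gam>0$. Summing \eqref{eq:adm} gives the bound and $\delta_k\to0$. Since $(w^{k+1},g^{k+1})$ lies in the closed set $\GG_t$ and $g^{k+1}=\eta(x^k-w^k)+O(\delta_k)$, limit points are stationary.

(2) We may take $t$ to be the reciprocal of an integer, so it suffices to find a null set for each fixed $t$. Let $(\Delta w,\Delta g)$ be the difference of two points of $\GG_t$. Adding two copies of \eqref{eq:proxineq} gives $t\ip{\Delta g}{\Delta w}\ge-\norm{\Delta w}^2$, and hence
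\[
\norm{2\Delta w+t\Delta g}\ge\max\{t\norm{\Delta g},\norm{\Delta w}\}.
\]
So on $\GG_t$, both $w$ and $g$ are Lipschitz functions of $s:=2w+tg$. Extend them to Lipschitz maps on $\R^d$ and put
\[
x(s):=w(s)+g(s)/\eta,\qquad U:=\{s\mid\gam(s)>0\},\qquad G(s):=\nabla_xF_\mu(x(s),w(s)).
\]
This $G$ has the form required in Theorem \ref{thm:eb}. Fix data for which that theorem holds.

Let $s^k:=2w^{k+1}+tg^{k+1}$. Then $w(s^k)=w^{k+1}$ and $x(s^k)=x^k+O(\delta_k)$. So for large $k$ we have $s^k\in U$ and $G(s^k)=O(\delta_k)$. The limit points of $\{s^k\}$ form a compact set of zeros of $G$, and they correspond to limit points of $(x^k,w^k)$. By \eqref{eq:eb} this set is finite, and its point $\bar s$ nearest to $s^k$ satisfies $\norm{s^k-\bar s}=O(\delta_k)$. Let $(\bar x,\bar w,\bar g)$ correspond to $\bar s$. It is within $O(\delta_k)$ of $(x^k,w^{k+1},g^{k+1})$, so \eqref{eq:proxineq} at $(w^{k+1},g^{k+1})$ gives
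\[
\tR(w^{k+1})\le\tR(\bar w)+\ip{\bar g}{w^{k+1}-\bar w}+C\delta_k^2 .
\]
The smooth part of $F_\mu$ has gradient $(0,-\bar g)$ at $(\bar x,\bar w)$. Also $F_\mu(\bar x,\bar w)\le\varphi_\infty:=\lim_k\varphi_k$ by lower semicontinuity. Therefore, for large $k$,
\[
\varphi_{k+1}-\varphi_\infty\le F_\mu(x^k,w^{k+1})-F_\mu(\bar x,\bar w)\le C\delta_k^2\le\frac C{c_0}(\varphi_k-\varphi_{k+1}).
\]
Thus $\varphi_k-\varphi_\infty$ decays geometrically. By \eqref{eq:adm} so does $\delta_k$, and (2) follows.

(3) If $R$ is separable, then $\GG_t$ is the product of the corresponding one-dimensional sets $\GG_t^j$. By \eqref{eq:proxineq}, $I_j:=\{tg_j\mid(0,g_j)\in\GG_t^j\}$ is a closed interval, possibly empty. Since $s_j$ determines the point of $\GG^j_t$, we have $w_j=0$ exactly when $s_j\in I_j$. In Theorem \ref{thm:eb}, let $N$ be the set where some $s_j$ is an endpoint of $I_j$. On $\GG_t$, the support of $w$ is then constant near each limit point of $\{s^k\}$, and each of these has $w(s)=w^*$.
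\end{proof}

The exceptional set is needed even for the LASSO under all the hypotheses of \cite{ABSZ}.

\begin{example}[Sublinear Convergence for Exceptional Data]
Take four groups with $n_i=1$ and $X_i=Z_i=1$. This design is regular by Lemma \ref{lem:regular}. Let
\[
\Lambda=\Diag(1,1,7,7),\quad Y=(0,0,\sqrt{52},-\sqrt{52}),\quad R=\tfrac14\norm{\cdot}_1,\quad\mu=\tfrac1{16}.
\]
Here $\bar\eta=2$. Take $\eta=3$, $t_k=1/3$ and $\tbeta^0=0$. Since $\LL$ is even in $\beta$, all $\beta^k$ vanish. While $\gam^k>1/12$ we have $\tgam^{k+1}=\gam^k-1/12$, and so $\gam^k=\gam^{k+1}+h'(\gam^{k+1})/3$, where
\[
h(\gam):=\ln(1+\gam)+\ln(7+\gam)+\frac{52}{7+\gam}-\frac{\ln\gam}{16}+\frac\gam4 .
\]
One computes $h'(1)=h''(1)=0$ and $h'''(1)=27/512$. The map $\gam\mapsto\gam+h'(\gam)/3$ is increasing. Hence, if $\gam^0$ is slightly above $1$, then $\gam^k\downarrow1$ and $(\gam^{k+1}-1)^{-1}-(\gam^k-1)^{-1}\to h'''(1)/6$. So $\norm{w^k-w^*}$ is of exact order $1/k$.
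\end{example}

\section{Linear Convergence of the Hybrid Algorithm}\label{sec:fast}

MSR3-fast \cite[Section 7]{ABSZ} takes primal-dual Newton steps for the inner problem, with $\nabla^2\LL$ replaced by the positive semidefinite matrix $H:=J(\xi)^\top\Omega^{-1}J(\xi)$. With $K:=H+\eta I$, the direction $(\dot x,\dot v)$, where $\dot x=(\dot\beta,\dot\gam)$, solves
\begin{equation}\label{eq:newton}
K\dot x-E\dot v=Ev-\nabla_xF_0(x,w),\qquad v\odot\dot\gam+\gam\odot\dot v=\mu\one-\gam\odot v .
\end{equation}
Products $\odot$ and quotients of vectors are taken entrywise. The variables $w$ and $\mu$ are updated whenever $\chi(\gam\odot v)\le0$, where
\[
\chi(y):=\norm{y-\bar y\one}-\tfrac12\bar y,\qquad\bar y:=q^{-1}\one^\top y .
\]
This test ignores the gradient, so it does not certify that the inner problem is nearly solved. Write $P:=\prox_{\tR/\eta}$.
\medskip

\begin{algorithm}[H]
Choose $\tau\in(0,2/3)$, $x$ with $\gam>0$, $v>0$ and $w\in\dom\tR$.\\
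Set $\mu\leftarrow\gam^\top v/(10q)$ and choose $\nu\in(0,\mu]$.\\
\For{$k=0,1,\dots$}{
Solve \eqref{eq:newton}.\\
$\alpha\leftarrow\tau/\max\{1,\ \norm{\dot\gam/\gam}_\infty,\ \norm{\dot v/v}_\infty\}$\\
$x\leftarrow x+\alpha\dot x$;\quad $v\leftarrow v+\alpha\dot v$;\quad $\nu\leftarrow(1-\alpha)\nu$\\
\If{$\chi(\gam\odot v)\le0$}{
$w\leftarrow$ any point of $P(x)$\\
$\mu\leftarrow$ the point of $[\nu,\mu]$ nearest to $\gam^\top v/(10q)$
}}
\caption{\label{alg:fast}MSR3-fast with a two-sided ratio test}
\end{algorithm}
\medskip

The proximal parameter is $1/\eta$, so that the update of $w$ minimizes $F_\mu(x,\cdot)$. With this reading there are two changes from \cite{ABSZ}. The steplength there is $0.99$ times a one-sided ratio in $\gam$, and the new $\mu$ there is not confined to $[\nu,\mu]$. The initial floor $\nu$ may be arbitrarily small. We make no claim about the original step rule.

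We need one more assumption.
\begin{enumerate}
\item[(C)] Either $R$ is convex, or $\tR(w)$ never increases when an entry of $\tgam$ is set to zero.
\end{enumerate}
The second alternative holds for SCAD, MCP, $\ell_0$ penalties and cardinality constraints. Comparing $w\in P(x)$ with the point obtained by zeroing $\tgam_j$ shows that it implies
\begin{equation}\label{eq:shrink}
0\le\tgam_j\le2\max\{\gam_j,0\}\qquad\text{for all }x\in\R^d,\ w\in P(x).
\end{equation}

\subsection{Descent without a line search}
Let $x^k,v^k,w^k,\mu_k,\nu_k$ be the values at the start of iteration $k$. Then $\nu_k\le\mu_k$ and $\mu_k$ is nonincreasing. Set
\[
\Delta x^k:=\alpha_k\dot x^k,\quad a^k:=\frac{\alpha_k\dot\gam^k}{\gam^k},\quad b^k:=\frac{\alpha_k\dot v^k}{v^k},\quad
\sigma^k:=\frac{\gam^k\odot v^k}{\mu_k},\quad\hat\sigma^k:=\frac{\gam^{k+1}\odot v^{k+1}}{\mu_k}.
\]
Thus $\sigma^{k+1}=(\mu_k/\mu_{k+1})\hat\sigma^k\ge\hat\sigma^k$. We drop $k$ when discussing a single iteration. The step rule gives $\alpha,|a_j|,|b_j|\le\tau$, so $\gam$ and $v$ stay positive. From \eqref{eq:newton},
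\begin{gather}
a_j+b_j=\alpha(\sigma_j^{-1}-1),\qquad
\hat\sigma_j=\sigma_j(1+a_j)(1+b_j)=(1-\alpha)\sigma_j+\alpha+\sigma_ja_jb_j,\label{eq:sigma}\\
K\dot x+E(v\odot\dot\gam/\gam)=-\nabla_xF_\mu(x,w),\label{eq:primal}\\
Ev^{k+1}=(1-\alpha)Ev^k+\alpha\nabla_xF_0(x,w)+K\Delta x.\label{eq:dual}
\end{gather}
The matrix acting on $\dot x$ in \eqref{eq:primal} is at least $\eta I$, so \eqref{eq:newton} has a unique solution.

\begin{lemma}[Descent]\label{lem:descent}
With $\kappa:=\frac1{3\tau}-\frac12>0$, every iteration satisfies
\[
F_\mu(x+\Delta x,w)\le F_\mu(x,w)-\frac{\eta}{2\alpha}\norm{\Delta x}^2-\kappa\mu\norm a^2 .
\]
\end{lemma}

\begin{proof}
Let $\Omega_+$ be the new value of $\Omega$, and write $J=J(\xi)$. The new residual $Y-X(\beta+\Delta\beta)$ equals $\Omega_+\xi-J\Delta x$. Hence $\LL-\ell$ changes by exactly
\[
-\ip{\pi(\xi)}{\Delta x}+\tfrac12\Delta x^\top J^\top\Omega_+^{-1}J\Delta x .
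\]
We have $\Omega_+\succeq(1-\tau)\Omega\succeq\frac13\Omega$, so the last term is at most $\frac32\Delta x^\top H\Delta x$. By \eqref{eq:primal},
\[
\ip{\nabla_xF_\mu(x,w)}{\Delta x}=-\frac1\alpha\Big(\Delta x^\top K\Delta x+\mu\sum_j\sigma_ja_j^2\Big).
\]
Since $\ell$ is concave, the change in $F_\mu$ is therefore at most
\[
\Big(\frac32-\frac1\alpha\Big)\Delta x^\top H\Delta x+\Big(\frac12-\frac1\alpha\Big)\eta\norm{\Delta x}^2
+\mu\sum_j\Big(a_j-\ln(1+a_j)-\frac{\sigma_j}\alpha a_j^2\Big).
\]
As $\alpha<2/3$, the first term is nonpositive and the second is at most $-\frac\eta{2\alpha}\norm{\Delta x}^2$. For the third, put $m_j:=\min\{1,1+a_j\}$. Then
\[
a_j-\ln(1+a_j)\le\frac{a_j^2}{2m_j},\qquad
\frac\alpha{\sigma_j}=a_j+b_j+\alpha\le a_j+2\tau\le3\tau m_j .
\]
The last inequality is piecewise linear in $a_j$, and it holds at $a_j=-\tau,0,\tau$ because $\tau\le2/3$. So the $j$th summand is at most $-\kappa a_j^2/m_j\le-\kappa a_j^2$.
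\end{proof}

\begin{lemma}[The Barrier Parameter Vanishes]\label{lem:mu}
Assume {\rm(A$_{\mu_0}$)}. Then $x^k$, $w^k$, $v^k$ and $\sigma^k$ are bounded, and
\[
\sum_k\epsilon_k<\infty\ \text{ for }\ \epsilon_k:=\norm{\Delta x^k}^2/\alpha_k,\qquad\mu_k\to0,\qquad\sum_k\alpha_k=\infty .
\]
\end{lemma}

\begin{proof}
Assumption (A$_{\bar\mu}$) holds for some $\bar\mu>\mu_0$, so $f:=\inf F_{\bar\mu}$ is finite. Consider
\[
\frac{F_\mu-f}{1-\mu/\bar\mu}=(F_0-f)+\frac\mu{\bar\mu-\mu}(F_{\bar\mu}-f).
\]
The left side shows that neither a Newton step nor an update of $w$ increases this quantity. The right side shows that a reduction of $\mu$ does not increase it, and that it dominates $F_0-f$. So $(x^k,w^k)$ is bounded, by Lemma \ref{lem:level} with $\mu=0$. Let $\bar\gam$ bound all $\gam_j^k$ and put
\[
\Psi_k:=F_0(x^k,w^k)+\mu_k\sum_j\ln(\bar\gam/\gam^k_j).
\]
The logarithms are nonnegative. So $\Psi_k$ is bounded below, and Lemma \ref{lem:descent} gives
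\begin{equation}\label{eq:Psi}
\Psi_{k+1}\le\Psi_k-\tfrac\eta2\epsilon_k-\kappa\mu_k\norm{a^k}^2 .
\end{equation}
Hence $\sum_k\epsilon_k<\infty$. Since $2\norm{\Delta x^k}\le\alpha_k+\epsilon_k$, equation \eqref{eq:dual} gives $\norm{v^{k+1}}\le(1-\alpha_k)\norm{v^k}+C\alpha_k+C\epsilon_k$. Thus $v^k$ is bounded.

If $\sigma_j\ge1$, then $a_j+b_j\le0$ and $\hat\sigma_j\le\sigma_j$. If $\sigma_j<1$, then $\hat\sigma_j<3$. If $\mu$ is strictly reduced, then the test was passed and the new $\mu$ is at least $\gam^\top v/(10q)$, so $\sigma_j^{k+1}\le15$. Thus $\sigma^k$ is bounded.

Suppose that $\mu_k\downarrow\mu_\infty>0$. By \eqref{eq:Psi}, the entries of $\gam^k$ are bounded away from zero and $\sum_k\norm{a^k}^2<\infty$. If $\sigma_j\le1$, then $b_j\ge-a_j$ and $\hat\sigma_j\ge(1-a_j^2)\sigma_j$. If $\sigma_j>1$, then $\hat\sigma_j\ge1/9$. Hence
\[
\sigma^k_j\ge\min\{\sigma_j^0,1/9\}\prod_{i\ge0}\big(1-(a^i_j)^2\big)>0 .
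\]
By \eqref{eq:primal}, $\dot\gam/\gam$ is bounded, and then so is $\dot v/v=\one/\sigma-\one-\dot\gam/\gam$. So $\inf_k\alpha_k>0$ and $\nu_k\to0$. Since $a^k\to0$ and $\mu_k/\mu_{k+1}\to1$, \eqref{eq:sigma} gives $\sigma^{k+1}=(1-\alpha_k)\sigma^k+\alpha_k\one+o(1)$. Thus $\sigma^k$ and $\hat\sigma^k$ tend to $\one$. The test is then passed for all large $k$, and $\mu_{k+1}\to\mu_\infty/10$, a contradiction.

Finally, $\nu_0\prod_{i<k}(1-\alpha_i)=\nu_k\le\mu_k\to0$ and $\alpha_i<2/3$ imply $\sum_k\alpha_k=\infty$.
\end{proof}

\subsection{Limits of the central iterates}
Call $k\ge1$ \emph{central} if $\chi(\sigma^k)\le0$, that is, if the test was passed at $(x^k,v^k)$. In that case $w^k\in P(x^k)$. There are infinitely many central indices because $\mu_k\to0$. The steplengths may be very small, so we measure time by
\[
T_{k,l}:=\alpha_k+\dots+\alpha_{l-1}.
\]
By the Cauchy--Schwarz inequality,
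\begin{equation}\label{eq:cs}
\sum_{i=k}^{l-1}\norm{\Delta x^i}\le\Big(T_{k,l}\sum_{i\ge k}\epsilon_i\Big)^{1/2}.
\end{equation}

\begin{lemma}[Stationarity]\label{lem:limit}
Assume {\rm(A$_{\mu_0}$)} and {\rm(C)}. Let $x^k\to x^*$ along an infinite set $\KK$ of central indices. Then there is a $w^*\in P(x^*)$ such that $(x^*,w^*)$ is stationary for $F_0$, with multiplier $v^*$. Moreover, put $\II:=\{j\mid\gam_j^*=0\}$ and
\[
\zeta_l:=\norm{x^l-x^*}+\norm{v^l-v^*}+\sum_{j\in\II}|\partial_{\gam_j}F_0(x^l,w^l)-v^*_j| .
\]
There is a $C$ such that, for every fixed $T$,
\begin{equation}\label{eq:window}
\norm{w^l-w^*}\le C\norm{\dot x^l}+o(1),\qquad\zeta_l\le Ce^{-T_{k,l}}+o(1)
\end{equation}
as $k\to\infty$ in $\KK$, uniformly over $l\ge k$ with $T_{k,l}\le T$.
\end{lemma}

\begin{proof}
All $o(1)$ terms are meant as in the statement. By \eqref{eq:cs}, $x^l=x^*+o(1)$. Each $w^l$ lies in $P(x^i)$ for some $k\le i\le l$. Call the coordinates of $\beta$, and the $\gam_j$ with $j\notin\II$, \emph{free}. By \eqref{eq:primal},
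\begin{equation}\label{eq:free}
\text{the free coordinates of $\nabla_xF_0(x^l,w^l)$ are }O(\norm{\dot x^l}+\mu_l).
\end{equation}

If $R$ is convex, then $P$ is nonexpansive. We put $w^*:=P(x^*)$ and get $w^l=w^*+o(1)$. Otherwise, put $\tgam_j^*:=0$ for $j\in\II$, and let the free coordinates of $w^*$ be those of $x^*+\nabla\LL(x^*)/\eta$. Then \eqref{eq:shrink} controls the former coordinates of $w^l$, and \eqref{eq:free} controls the latter. In both cases we obtain the first estimate in \eqref{eq:window}, together with
\begin{equation}\label{eq:active}
\tgam^l_j=\tgam^*_j+o(1)\qquad(j\in\II).
\end{equation}
By \eqref{eq:cs} it follows that $\sum_{i=k}^{l-1}\alpha_i\norm{w^i-w^*}=o(1)$. Since $\sum_i\alpha_i=\infty$, we can choose $l$ with $T-1\le T_{k,l}\le T$. For $T=2$ this produces indices $i$ with $w^i\to w^*$. The graph of $P$ is closed, so $w^*\in P(x^*)$.

Iterating \eqref{eq:dual} from $k$ to $l$ now gives
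\[
\norm{Ev^l-\nabla_xF_0(x^*,w^*)}\le Ce^{-T_{k,l}}+o(1),
\]
with $C$ independent of $T$. We have $v^l>0$ and $\gam^l\odot v^l=\mu_l\sigma^l\to0$, and $T$ is arbitrary. Hence $\nabla_xF_0(x^*,w^*)=Ev^*$ with $v^*\ge0$ and $\gam^*\odot v^*=0$. The last display and \eqref{eq:active} give the bound on $\zeta_l$.
\end{proof}

\begin{lemma}[Recentering]\label{lem:center}
In Lemma \ref{lem:limit}, suppose that $\gam^*+v^*>0$. Then there is a $\bar\zeta>0$ such that, for all large $l$ with $\zeta_l\le\bar\zeta$,
\begin{equation}\label{eq:center}
\norm{\hat\sigma^l-(1-\alpha_l)\sigma^l-\alpha_l\one}\le\frac{\alpha_l}6,\qquad
\chi(\hat\sigma^l)\le(1-\alpha_l)\chi(\sigma^l)-\frac{\alpha_l}4 .
\end{equation}
Moreover, the time from $k\in\KK$ to the next central index is bounded.
\end{lemma}

\begin{proof}
Let $\zeta_l$ be small. For $j\notin\II$, $\gam_j^l$ is bounded away from zero, so $|a_j|\le C\norm{\Delta x}$. For $j\in\II$, $v_j^l$ is bounded away from zero, so \eqref{eq:dual} gives $|b_j|\le C(\norm{\Delta x}+\alpha\zeta_l)$. Thus $e_j:=\min\{|a_j|,|b_j|\}\le C\sqrt\alpha\,(\sqrt{\epsilon_l}+\zeta_l)$. Since $\sigma_j|a_j+b_j|=\alpha|1-\sigma_j|\le C\alpha$,
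\[
\sigma_j|a_jb_j|\le\sigma_je_j\big(e_j+|a_j+b_j|\big)\le C\alpha(\sqrt{\epsilon_l}+\zeta_l).
\]
With \eqref{eq:sigma}, this gives the first inequality. The second follows because $\chi$ is sublinear, $\chi(\one)=-\frac12$ and $\chi(y)\le\frac32\norm y$.

Choose $T_1>0$ with $Ce^{-T_1}\le\bar\zeta/2$ in \eqref{eq:window}, and choose $T_2>2+4\sup_l|\chi(\sigma^l)|$. For large $k\in\KK$, \eqref{eq:center} holds whenever $T_1\le T_{k,l}\le T_1+T_2$. Suppose none of these $l$ is central. Then $\mu$ is constant across this range, and $\chi(\sigma^l)$ stays positive while dropping by at least $\alpha_l/4$ at each step. The total drop is at least $(T_2-2)/4$, which is impossible.
\end{proof}

\subsection{The linear rate}

\begin{theorem}[Convergence of Algorithm \ref{alg:fast}]\label{thm:fast}
Let $\eta>0$ and assume {\rm(C)}. Statement {\rm(1)} holds for all data, and under {\rm(B)} statement {\rm(2)} holds for almost all data. Every run of Algorithm \ref{alg:fast} that satisfies {\rm(A$_{\mu_0}$)} has these properties.
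\begin{enumerate}
\item The iterates are bounded and $\mu_k\to0$. For every limit point $x^*$ of the central iterates, there is a $w^*\in P(x^*)$ such that $(x^*,w^*)$ is stationary for $F_0$.
\item All large indices are central. There are a stationary pair $(x^*,w^*)$ for $F_0$, whose multiplier satisfies $\gam^*+v^*>0$, and constants $C>0$ and $\lambda\in(0,1)$ such that
\[
\norm{x^k-x^*}+\norm{w^k-w^*}+\mu_k\le C\lambda^k\qquad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (1) is contained in Lemmas \ref{lem:mu} and \ref{lem:limit}. We prove (2) in four steps.

\emph{Step 1: an equation for the stationary pairs.}
If $R$ is convex, put $x(s):=s$ and $w(s):=P(s)$. Otherwise, consider the finite convex function
\[
x\mapsto\max_w\big\{\ip xw-\tfrac12\norm w^2-\tR(w)/\eta\big\}.
\]
Its subdifferential is $\conv P(x)$ \cite[Example 10.32]{RW}. By Minty's theorem \cite[Theorems 12.15 and 12.17]{RW}, each $s\in\R^d$ is uniquely of the form $x(s)+w(s)$ with $w(s)\in\conv P(x(s))$, and both terms are Lipschitz in $s$. The bounds \eqref{eq:shrink} pass to the convex hull.

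In both cases, then, $s\mapsto(x(s),w(s))$ is Lipschitz, has a linear left inverse, and covers the graph of $P$. Moreover, $s_{p+j}$ and $\gam_j(s)$ have the same sign and $|s_{p+j}|\le3|\gam_j(s)|$. Let $z_+$ be the projection of $z\in\R^d$ onto $\CC$, and define the normal map
\[
G(z):=\nabla_xF_0\big(x(z_+),w(z_+)\big)+z-z_+ .
\]
Fix data for which Theorem \ref{thm:eb} holds with this $G$ and $N:=\{z\mid z_{p+j}=0\text{ for some }j\}$.

Let $(x^*,w^*)$ be stationary for $F_0$ with $w^*\in P(x^*)$, parameter $s^*$ and multiplier $v^*$. Then $z^*:=s^*-Ev^*$ has $z^*_+=s^*$ and is a zero of $G$. Since $z^*\notin N$, we have $\gam^*+v^*>0$. The points $z^*$ obtained in this way form a closed set, and each is isolated by \eqref{eq:eb}. So a bounded set contains only finitely many such pairs.

\emph{Step 2: the whole sequence converges.}
The times between consecutive central indices are bounded. Indeed, otherwise they would tend to infinity along a set $\KK$ on which $x^k$ converges, contrary to Lemma \ref{lem:center}. By \eqref{eq:cs}, the distance traveled by $x$ between consecutive central indices tends to zero. The central iterates are bounded and have finitely many limit points by Step 1. So they converge, and hence $x^k\to x^*$ along the whole sequence.

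Apply Lemma \ref{lem:limit} with $\KK$ the set of all central indices. Let $T_0$ bound the times between them. Given $T$, each large $l$ has a $k\in\KK$ with $T\le T_{k,l}\le T+T_0$, and $k\to\infty$ with $l$. So \eqref{eq:window} gives $\zeta_l\to0$, and \eqref{eq:center} holds for all large $l$. By its second inequality, the successor of a large central index is central. Hence all large indices are central.

\emph{Step 3: $\mu_k$ decays geometrically.}
From now on $k$ is large. By \eqref{eq:center}, $\sigma_j^{k+1}\ge(1-\alpha_k)\sigma^k_j+\frac56\alpha_k$, so $\sigma_j^k$ is bounded away from zero. Since $\dot\gam_j/\gam_j+\dot v_j/v_j=\sigma_j^{-1}-1$,
\[
\dot\gam_j\dot v_j\le\tfrac14\mu\sigma_j(\sigma_j^{-1}-1)^2\le C .
\]
Pairing the first equation in \eqref{eq:newton} with $\dot x$ gives $\eta\norm{\dot x}^2\le C\norm{\dot x}+\dot\gam^\top\dot v$. So $\dot x$ is bounded, and then so is $\dot v$. Because $\gam^*+v^*>0$, one of $\dot\gam_j/\gam_j$ and $\dot v_j/v_j$ is bounded. Their sum is bounded, so both are. Thus $\alpha_k\ge\underline\alpha>0$. It follows that $\nu_k$ decays geometrically, that $\dot x^k\to0$, and, by \eqref{eq:window}, that $w^k\to w^*$.

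Let $\omega_k:=(\gam^k)^\top v^k/q$. Since $k$ is central, $\mu_k\le\nu_k+\omega_k/10$. By \eqref{eq:center},
\[
\omega_{k+1}\le(1-\alpha_k)\omega_k+\tfrac76\alpha_k\mu_k\le(1-\tfrac12\underline\alpha)\,\omega_k+\nu_k .
\]
Hence $\omega_k$ and $\mu_k$ decay geometrically.

\emph{Step 4: the iterates converge linearly.}
Let $s^k$ be the parameter of $(x^k,w^k)$. Define $z^k$ by replacing $s^k_{p+j}$ with $-\partial_{\gam_j}F_0(x^k,w^k)$ for each $j\in\II$. Then $z^k\to z^*$. For $j\in\II$ we have $z^k_{p+j}<0$ and $\gam_j^k=\mu_k\sigma_j^k/v_j^k=O(\mu_k)$, so $z^k_+=s^k+O(\mu_k)$. By \eqref{eq:free}, $G(z^k)=O(\norm{\Delta x^k}+\mu_k)$. Now \eqref{eq:eb} gives
\begin{equation}\label{eq:dist}
\norm{x^k-x^*}+\norm{w^k-w^*}\le C(\norm{\Delta x^k}+\mu_k).
\end{equation}
Since $w^k\in P(x^k)$ and $\nabla_xF_0(x^*,w^*)=Ev^*$,
\[
F_0(x^k,w^k)\le F_0(x^k,w^*)\le F_0(x^*,w^*)+(v^*)^\top\gam^k+C\norm{x^k-x^*}^2 ,
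\]
and $(v^*)^\top\gam^k=O(\mu_k)$. Also $\gam^k_j\ge\mu_k/C$ for all $j$, so the barrier term in $\Psi_k$ is $O(\sqrt{\mu_k})$. By lower semicontinuity, $\Psi_\infty:=\lim_k\Psi_k\ge F_0(x^*,w^*)$. Combining these facts with \eqref{eq:Psi} and \eqref{eq:dist},
\[
\Psi_{k+1}-\Psi_\infty\le\Psi_k-F_0(x^*,w^*)\le C\norm{\Delta x^k}^2+C\sqrt{\mu_k}\le C(\Psi_k-\Psi_{k+1})+C\sqrt{\mu_k}.
\]
Thus $\Psi_{k+1}-\Psi_\infty\le\frac C{1+C}(\Psi_k-\Psi_\infty)+\sqrt{\mu_k}$, and $\Psi_k-\Psi_\infty$ decays geometrically. By \eqref{eq:Psi} so does $\norm{\Delta x^k}$, and \eqref{eq:dist} completes the proof.
\end{proof}

In Theorems \ref{thm:pgd} and \ref{thm:fast} one null set serves for all starting points and all allowed stepsizes. It may depend on $R$ and $\eta$, and in Theorem \ref{thm:pgd} on $\mu$. The linear rates therefore persist when these are tuned over a countable grid fixed in advance. For adaptive LASSO weights computed from the same response, only the statements for all data apply. The constants $C$ and $\lambda$ are not explicit, and the limits are stationary points that need not be global minimizers.

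\appendix

\section{Level Compactness (Lemma \ref{lem:level})}\label{app:level}

Since $F_\mu$ is lsc on $\CC\times\R^d$, it suffices to bound its level sets. If $R$ is $1$-coercive, then $\frac\eta4\norm{x-w}^2+\tR(w)\ge c\norm x-C$ for some $c>0$. As $\LL$ is bounded below and the barrier decreases only logarithmically, both $x$ and $x-w$ are bounded on level sets.

For the second alternative, choose $c>0$ so that $\Lambda\succeq cI$ and all nonzero eigenvalues of the matrices $\sum_{j\in S}V_j$ are at least $c$. Given $\gam$, relabel so that $\gam_1\ge\dots\ge\gam_q$. Put $\rho_j:=\rank(V_1+\dots+V_j)\ge2\mu_*j$ and $l_j:=\ln(1+\gam_j)$, with $\rho_0=l_{q+1}=0$. Since $\Omega(\gam)\succeq cI+\gam_j(V_1+\dots+V_j)$, the $\rho_j$ largest eigenvalues of $\Omega(\gam)$ are at least $c(1+\gam_j)$. Therefore
\[
2\ell(x)-n\ln c\ge\sum_j(\rho_j-\rho_{j-1})l_j=\sum_j\rho_j(l_j-l_{j+1})\ge2\mu_*\sum_jl_j .
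\]
Thus $\ell(x)-\mu\sum_j\ln\gam_j\ge(\mu_*-\mu)\sum_jl_j-C$, and the other terms of $F_\mu$ are nonnegative. On a level set this bounds $\gam$, $x-w$ and $\tR(w)$. It then bounds $X\beta$, because $\Omega(\gam)$ is bounded. So $\norm{X\tbeta}+\norm\tgam+\tR(w)$ is bounded, and hence so are $w$ and $x$.

Finally, let $S$ attain the minimum defining $\mu_*$. Take $w=x$ and $\beta=0$, with $\gam_j=s$ for $j\in S$ and $\gam_j=1$ otherwise. For bounded $R$ we get $F_\mu(x,w)=(\mu_*-\mu)|S|\ln s+O(1)$ as $s\to\infty$. This tends to $-\infty$ when $\mu>\mu_*$. \qed

\section{Regular Designs (Lemma \ref{lem:regular})}\label{app:regular}

Extend $\pi$ and $\Sigma$ to $\Cx^n$ by the same polynomial formulas. It suffices to bound the complex dimension of $\Sigma\cap\pi^{-1}(c)$, since this bounds the real dimension of its set of real points. We use standard facts on complex varieties from \cite{Mum}.

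Let $y_{ij}$ be the $j$th entry of $D_i^\top\xi_i$, viewed as a linear form in $\xi$. Column $j$ of $D$ contributes the coordinate $\sum_iy_{ij}$ to $\pi$ if it is used in $X$, and the coordinate $\frac12\sum_iy_{ij}^2$ if it is used in $Z$. Let $e_j\in\{1,2\}$ be its number of uses, so that $\sum_je_j=d$. Consider the following property.
\begin{enumerate}
\item[($*$)] For each $j$ one can select three of the forms $y_{ij}$ so that the $3r$ selected forms are linearly independent modulo the span of the unselected ones.
\end{enumerate}

We first show that ($*$) implies $\dim(\Sigma\cap\pi^{-1}(c))<n-d$. Take as coordinates the selected forms and $n-3r$ further forms whose span contains the unselected ones. Freeze the further coordinates. The resulting slice of $\pi^{-1}(c)$ is a product of $r$ subsets of $\Cx^3$. The $j$th factor is a plane, a quadric or a plane conic, of dimension $3-e_j\ge1$. The Jacobian of $\pi$ in the selected forms is block diagonal. The rows of its $j$th block are $(1,1,1)$, the triple of selected forms, or both. So at a point of $\Sigma$, the three selected forms of some column of $Z$ are equal, which leaves at most two points in that factor. Hence each slice of $\Sigma\cap\pi^{-1}(c)$ has dimension less than $3r-d$, as required.

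Part (1) follows, since selecting all forms of the three given groups verifies ($*$).

For part (2), list $3r$ observations group by group, using at most $r$ from each group. Assign them cyclically to the $r$ columns, so that each column receives three observations from distinct groups. The zero-one matrix $D^0$ of this assignment satisfies ($*$).

Let $Q_D$ be the cone $\Sigma\cap\pi^{-1}(0)$ belonging to $D$. Since $\dim Q_{D^0}\le n-d-1$, some subspace $L\subset\Cx^n$ of dimension $d+1$ has $L\cap Q_{D^0}=\{0\}$. The equations of $Q_D$ are homogeneous in $\xi$ and polynomial in $D$. By the main theorem of elimination theory, the matrices $D$ with $L\cap Q_D\ne\{0\}$ form an algebraic set. It omits $D^0$, so almost every real $D$ lies outside it.

Fix such a $D$ and any $c$. Every translate of $L$ meets $\Sigma\cap\pi^{-1}(c)$ in a bounded set, since normalizing a divergent sequence would give a nonzero point of $L\cap Q_D$. A bounded complex affine variety is finite. So the projection of $\Sigma\cap\pi^{-1}(c)$ to $\Cx^n/L$ has finite fibers, and $\dim(\Sigma\cap\pi^{-1}(c))\le n-d-1$. \qed

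\end{document}
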